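\documentclass[journal,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Quadratic Complexity\\ of the Weighted Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{A Short Proof of the Quadratic Complexity of the Weighted Fused Lasso}{}
\maketitle

\begin{abstract}
Bento, Furmaniak and Ray showed that the solution path of the weighted 1-D fused lasso on $n$ variables has $\mathcal{O}(n^2)$ linear segments, and $\Omega(n^2)$ in the worst case. We give short proofs of both bounds that use only the optimality conditions. For the lower bound, we introduce an instance whose solution can be written down at $\binom{n}{2}$ values of the regularization parameter, all on different segments. Its input has entries in $\{0,\pm1,\pm2\}$ and its weights are integers below $4n^3$, whereas the earlier instance is exponentially large. For the upper bound, one local argument gives both piecewise linearity and a bound of $4\binom{n}{2}+1$ segments.
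\end{abstract}

\section{Introduction}
\label{sec:intro}

Given an input $y\in\mathbb{R}^n$, weights $\alpha_1,\dots,\alpha_{n-1}\geq0$ and a parameter $\gamma\geq0$, the \emph{weighted 1-D fused lasso} (W1FL) is
\begin{equation}\label{eq:w1fl}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\frac12\sum_{t=1}^n(x_t-y_t)^2+\gamma\sum_{t=1}^{n-1}\alpha_t|x_{t+1}-x_t|.
\end{equation}
Unit weights give the ordinary 1-D fused lasso (1FL). The objective is strongly convex, so it has exactly one minimizer $x^*(\gamma)$. For a single $\gamma$, this minimizer can be found in linear time, both for 1FL \cite{davies,johnson} and for W1FL \cite{dumbgen}.

Homotopy methods \cite{hoefling,tibshirani} compute the whole \emph{solution path} $\gamma\mapsto x^*(\gamma)$. Their cost depends on the number $T$ of \emph{linear segments}, the maximal intervals of $\gamma$ on which $x^*$ is affine. In 1FL, two neighboring variables that become equal (``fuse'') stay equal as $\gamma$ grows, and so $T\leq n$ \cite{friedman,tibshirani}. With general weights they can separate again (``un-fuse''), and for a lasso with an arbitrary design matrix $T$ can be exponential \cite{mairal}. Bento, Furmaniak and Ray \cite{bento} settled the order of growth for W1FL: $T=\mathcal{O}(n^2)$ always, and $T=\Omega(n^2)$ for some instances. Theirs is the only earlier proof that we know.

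The proof in \cite{bento} passes to a dual problem, takes its piecewise linearity from \cite{tibshirani}, and studies the events at which a dual variable reaches or leaves a constraint. Most of the work is in the lower bound. There, the input is defined by recurrences and grows exponentially. Its desired behavior is reduced to three families of inequalities, and these to seven further conditions, whose verification is left to the reader. A last argument about simultaneous events carries the count back to $x^*$.

$\bullet$ Our contribution is a short, self-contained proof that, for every $n\geq2$, the worst case over $y$ and $\alpha$ satisfies
\begin{equation}\label{eq:main}
\binom n2\;\leq\;\max_{y,\alpha}T\;\leq\;4\binom n2+1 .
\end{equation}

The main simplification is a new instance for the lower bound. Its solutions are given by a formula, which we check by substitution, so the path never has to be followed from one event to the next. The use of quadratic weights and of an alternating input comes from \cite{bento}. What is new is that we place them on disjoint halves of the signal.

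For the upper bound we keep the counting idea of \cite{bento}, which attaches an interval of parameters to two indices and two signs. We use it in the opposite direction: instead of analyzing events, we construct the path near every parameter that is not an endpoint of such an interval. Piecewise linearity then becomes a conclusion, and ties and zero weights need no separate treatment. A symmetry also halves the count $8\binom n2$ of \cite{bento}.

\section{Main results}

We first write the optimality conditions of \eqref{eq:w1fl} in terms of partial sums. Let $[n]=\{1,\dots,n\}$ and $\alpha_0=\alpha_n=0$. For $x\in\mathbb{R}^n$ and $0\leq t\leq n$, let
\[
w_t=x_1+\dots+x_t,\qquad Y_t=y_1+\dots+y_t,
\]
so that $w_0=Y_0=0$. The vectors $x$ and $w$ determine each other linearly, so $x^*(\gamma)$ and its partial sums $w^*(\gamma)$ have the same linear segments. The \emph{sign vector} $s$ of $w$ is given by
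\[
s_t=\sign(x_{t+1}-x_t)=\sign(w_{t-1}-2w_t+w_{t+1})
\]
for $t\in[n-1]$, where $\sign(0)=0$, and by $s_0=s_n=1$. We call $t$ a \emph{knot} if $s_t\neq0$. Between consecutive knots, the graph of $t\mapsto w_t$ is a straight line.

\begin{theorem}\label{th:kkt}
We have $x=x^*(\gamma)$ if and only if, for $0\leq t\leq n$,
\begin{align}
w_t-Y_t&=\gamma s_t\alpha_t &&\text{if } s_t\neq0,\label{eq:knot}\\
|w_t-Y_t|&\leq\gamma\alpha_t &&\text{if } s_t=0.\label{eq:tube}
\end{align}
\end{theorem}
\begin{proof}
Zero is a subgradient of \eqref{eq:w1fl} at $x$ exactly when $x_t-y_t=u_t-u_{t-1}$ for all $t\in[n]$, for some $u_0,\dots,u_n$ with $u_t=\gamma s_t\alpha_t$ at the knots and $|u_t|\leq\gamma\alpha_t$ elsewhere. Since $u_0=0$, these equations say that $u=w-Y$.
\end{proof}

These are the standard taut string conditions, see e.g. \cite{davies,dumbgen,tibshirani}. We need one observation about them. Given a sign vector $s$, define $w^s(\gamma)$ by \eqref{eq:knot} at the knots of $s$, and by linear interpolation between them. This is an affine function of $\gamma$. By Theorem \ref{th:kkt}, it equals $w^*(\gamma)$ whenever $w^*(\gamma)$ has sign vector $s$.

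\begin{lemma}\label{th:local}
Let $s$ be the sign vector of $w^*(\gamma_0)$, where $\gamma_0>0$. For all $\gamma$ close enough to $\gamma_0$, the vector $w^s(\gamma)$ has sign vector $s$, and it equals $w^*(\gamma)$ if it satisfies \eqref{eq:tube}.
\end{lemma}
\begin{proof}
The second differences of $w^s(\gamma)$ vanish off the knots. At the knots in $[n-1]$ they are nonzero for $\gamma=\gamma_0$, so they keep their signs nearby. Now apply Theorem \ref{th:kkt}.
\end{proof}

$\bullet$ We now prove the two halves of \eqref{eq:main}, upper bound first.

\begin{theorem}\label{th:upper}
For every $y$ and every $\alpha\geq0$, the path $x^*$ is continuous and piecewise linear, with $T\leq4\binom n2+1$.
\end{theorem}
\begin{proof}
Take one of the $\binom n2$ pairs $0\leq i<j\leq n$ with $j-i\geq2$, and signs $\sigma,\tau\in\{\pm1\}$. The chord from $(i,Y_i+\gamma\sigma\alpha_i)$ to $(j,Y_j+\gamma\tau\alpha_j)$ has height $Y_t+a_t+\gamma b_t$ at $t$, where $a_t$ does not depend on $\gamma,\sigma,\tau$, and
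\[
b_t=\frac{(j-t)\sigma\alpha_i+(t-i)\tau\alpha_j}{j-i}.
\]
So, for $\gamma>0$, the chord satisfies the inequality in \eqref{eq:tube} for all $i<t<j$ exactly when $1/\gamma$ lies in the (possibly empty) interval
\[
I_{ij}^{\sigma,\tau}=\{\lambda\in\mathbb{R}:|\lambda a_t+b_t|\leq\alpha_t\text{ for all }i<t<j\}.
\]
Let $E$ be the set of $\gamma>0$ for which $1/\gamma$ is an endpoint of one of these $4\binom n2$ intervals. They come in pairs $I_{ij}^{-\sigma,-\tau}=-I_{ij}^{\sigma,\tau}$, each pair with at most two positive endpoints, so $|E|\leq4\binom n2$.

Let $\gamma_0>0$ be outside $E$, and let $s$ be the sign vector of $w^*(\gamma_0)$. For consecutive knots $i,j$ with $j-i\geq2$, Theorem \ref{th:kkt} puts $1/\gamma_0$ in $I_{ij}^{s_i,s_j}$, and hence in its interior. Thus $w^s(\gamma)$ satisfies \eqref{eq:tube} for all $\gamma$ near $\gamma_0$, and $w^*$ is affine near $\gamma_0$ by Lemma \ref{th:local}.

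It follows that $x^*$ is affine on each of the $|E|+1$ components of $(0,\infty)\setminus E$. Its one-sided limits at the points of $E\cup\{0\}$ are minimizers, because the objective is continuous in $(x,\gamma)$. By uniqueness, $x^*$ is continuous.
\end{proof}

\begin{remark}
The known bound $T\leq n$ for 1FL also follows. With unit weights $|b_t|\leq1$, so every $I_{ij}^{\sigma,\tau}$ contains $0$, and a chord that satisfies \eqref{eq:tube} still does so for larger $\gamma$. By Lemma \ref{th:local}, the sign vector at any $\gamma_0>0$ persists just after $\gamma_0$. By continuity, its nonzero entries are also present just before $\gamma_0$. Hence each change of the sign vector, which can occur only in $E$, removes a knot and creates none.
\end{remark}

\begin{theorem}\label{th:lower}
Let $n\geq2$ and $m=\lfloor(n-1)/2\rfloor$. Define the weights and the input $y_t=Y_t-Y_{t-1}$ by
\begin{equation}\label{eq:instance}
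(Y_t,\alpha_t)=
\begin{cases}
(0,\;t^2), & 0\leq t\leq m,\\
((-1)^t,\;4n^2(n-t)), & m<t\leq n.
\end{cases}
\end{equation}
Then $T\geq\binom n2$.
\end{theorem}

To see the idea, picture $w^*$ as a string pulled taut through the gates $[Y_t-\gamma\alpha_t,Y_t+\gamma\alpha_t]$. The first $m$ gates form a horn between the parabolas $\pm\gamma t^2$, and the others force a zigzag. As $\gamma$ grows, the zigzag gates release the string one at a time, from left to right. The first gate $j$ that still holds it pulls alternately up and down, and every swing unwinds the string from one parabola and winds it onto the other. We therefore expect solutions made of an arc of a parabola, a tangent line and a zigzag, one for each point of tangency and each $j$.

\begin{proof}
Fix integers $i$ and $j$ with $|i|\leq m<j<n$. There are $(2m+1)(n-1-m)=\binom n2$ choices. Let
\[
p(t)=\sign(i)\cdot
\begin{cases}
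t^2, & 0\leq t\leq|i|,\\
2|i|t-i^2, & t\geq|i|.
\end{cases}
\]
The second difference of $p$ at an integer $t\geq1$ has the sign of $i$ if $t\leq|i|$, and is zero if $t>|i|$. Also $|p(t)|\leq t^2$, strictly if $t>|i|$. In particular, $|p(t)|<n^2$ for $t\leq j$. Define $\gamma=\gamma_{ij}>0$ and $w$ by
\begin{align}
1/\gamma&=\alpha_j+(-1)^jp(j),\label{eq:gamma}\\
w_t&=
\begin{cases}
\gamma p(t), & 0\leq t\leq j,\\
(-1)^t(1-\gamma\alpha_t), & j\leq t\leq n.
\end{cases}\label{eq:solution}
\end{align}
The two expressions for $w_j$ agree by \eqref{eq:gamma}. We have $w_0=0$ and $w_n=Y_n$, and we check Theorem \ref{th:kkt} at the other indices.
\begin{enumerate}[leftmargin=*]
\item If $1\leq t\leq|i|$, then $s_t=\sign(i)$ and $w_t-Y_t=\gamma s_t\alpha_t$.
\item If $|i|<t\leq m$, then $s_t=0$ and $|w_t-Y_t|<\gamma t^2=\gamma\alpha_t$.
\item If $m<t<j$, then $s_t=0$ and
\[
|w_t-Y_t|\leq\gamma(|p(t)|+1/\gamma)<\gamma(2n^2+\alpha_j)<\gamma\alpha_t.
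\]
\item If $j\leq t<n$, then $w_t-Y_t=(-1)^{t+1}\gamma\alpha_t$, so we need $s_t=(-1)^{t+1}$. Write $w_k=(-1)^k\gamma z_k$. Then $z_{j-1},z_j>-n^2$, and $z_{k+1}=z_k+4n^2$ for $j\leq k<n$. Hence, in
\[
w_{t-1}-2w_t+w_{t+1}=(-1)^{t+1}\gamma(z_{t-1}+2z_t+z_{t+1}),
\]
the last factor exceeds $-n^2-2n^2+3n^2=0$.
\end{enumerate}

Thus $w=w^*(\gamma_{ij})$, and all the inequalities \eqref{eq:tube} are strict. By Lemma \ref{th:local}, $\gamma_{ij}$ is interior to a segment on which $w^*=w^s$. For $t\in[n-1]$ and $\sigma=\pm1$, the identity $w^*_t(\gamma)-Y_t=\gamma\sigma\alpha_t$ holds on this segment if and only if $s_t=\sigma$. So the segment determines $s$. In turn, $i=s_1+\dots+s_m$, and $j$ is the first knot after $m$. Different pairs $(i,j)$ therefore give different segments.
\end{proof}

\begin{remark}
Like the instance in \cite{bento}, this one has $\Omega(n^2)$ ``fuse'' events and $\Omega(n^2)$ ``un-fuse'' events. For $t\in[m]$, the variables $x^*_t$ and $x^*_{t+1}$ differ at $\gamma_{-m,j}$ and $\gamma_{m,j}$, and are equal at $\gamma_{0,j}$, which lies in between. These ranges of $\gamma$ are disjoint for different $j$, since $|1/\gamma_{ij}-\alpha_j|<n^2$. This gives at least $m(n-1-m)$ events of each type. The two types alternate for each $t$, so their totals differ by at most $n-1$.
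\end{remark}

\section{Numerical example}

For $n=5$, the instance \eqref{eq:instance} is $y=(0,0,-1,2,-2)$ and $\alpha=(1,4,200,100)$. Table \ref{tab:example} lists the ten solutions given by \eqref{eq:gamma} and \eqref{eq:solution}, in order of increasing $\gamma$. All entries are exact. For example, the row $(i,j)=(1,4)$ has
\[
\big((w_t-Y_t)/\gamma\big)_{t=1}^5=(1,\,3,\,112,\,-100,\,0),
\]
so \eqref{eq:knot} holds at $t=1,4,5$ and \eqref{eq:tube} is strict at $t=2,3$. In each half of the table, the first three variables fuse and then un-fuse with their order reversed.

\begin{table}[h]
\centering
\caption{Solutions on ten different segments for $n=5$.}
\label{tab:example}
\begin{tabular}{rrrlc}
\hline
$i$ & $j$ & $1/\gamma$ & $x^*(\gamma)/\gamma$ & $(s_1,\dots,s_4)$\\
\hline
$-2$ & $3$ & $208$ & $(-1,-3,-4,116,-316)$ & $(-,-,+,-)$\\
$-1$ & $3$ & $205$ & $(-1,-2,-2,110,-310)$ & $(-,0,+,-)$\\
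$0$ & $3$ & $200$ & $(0,0,0,100,-300)$ & $(0,0,+,-)$\\
$1$ & $3$ & $195$ & $(1,2,2,90,-290)$ & $(+,0,+,-)$\\
$2$ & $3$ & $192$ & $(1,3,4,84,-284)$ & $(+,+,+,-)$\\
\hline
$2$ & $4$ & $112$ & $(1,3,4,4,-124)$ & $(+,+,0,-)$\\
$1$ & $4$ & $107$ & $(1,2,2,2,-114)$ & $(+,0,0,-)$\\
$0$ & $4$ & $100$ & $(0,0,0,0,-100)$ & $(0,0,0,-)$\\
$-1$ & $4$ & $93$ & $(-1,-2,-2,-2,-86)$ & $(-,0,0,-)$\\
$-2$ & $4$ & $88$ & $(-1,-3,-4,-4,-76)$ & $(-,-,0,-)$\\
\hline
\end{tabular}
\end{table}

\section{Future work}

The $\Theta(n^2)$ worst case of W1FL follows directly from the optimality conditions, and it already occurs for bounded integer inputs and integer weights of polynomial size. We leave two questions open. The bounds in \eqref{eq:main} differ by a factor of about four, and we do not know the exact maximum of $T$. Also, the largest and smallest weights in \eqref{eq:instance} have a ratio of order $n^3$, while a ratio of one forces $T\leq n$. It would be useful to know how the worst case depends on this ratio.

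\end{document}
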